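# Robust Acceleration Requires Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods trade convergence speed against tolerance to relative gradient noise. We prove that this tradeoff is forced by their limited memory. Fix any positive noise level and any number of stored vectors. Then every linear first-order method needs $\kappa^{1-o(1)}\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$ at condition ratio $\kappa$, even on quadratics. Thus none improves on the exponent of the Gradient Method. The coefficients may follow an arbitrary schedule, and they may also adapt continuously to the observed data. In contrast, $O(\log\kappa)$ stored vectors give a polynomial speedup on quadratics at every noise level below one, and time-invariant methods need that many. The proof rests on a rigidity theorem for causal operators.

## 1 Introduction

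We study first-order methods for minimizing an $m$-strongly convex, $L$-smooth function $f:\mathbb R^n\to\mathbb R$ whose gradient is measured inexactly. At a query point $y_k$, the method receives

$$u_k=\nabla f(y_k)+r_k,\qquad \|r_k\|\le\delta\,\|\nabla f(y_k)\|. \tag{1}$$

This is Polyak's relative noise model [1]. The Gradient Method (GM) tolerates every $\delta<1$, but it uses on the order of $\kappa=L/m$ iterations per digit of accuracy [2]. With exact gradients, the Fast Gradient Method [3] and the Triple Momentum Method [4] reduce this to $\sqrt\kappa$ by storing one more vector.

Acceleration comes with a loss of robustness [5]. The Robust Momentum Method of Cyrus, Hu, Van Scoy, and Lessard [6] makes this tradeoff adjustable, and its most robust tuning is the GM itself. Later work enlarged the range of noise levels compatible with acceleration [7, 8, 9]. The best upper bound we know is $O(\sqrt\kappa+\delta^2\kappa)$ iterations per digit, proved in [9] for $\delta\le1/3$. This is linear in $\kappa$ at every fixed noise level. The best lower bound we know, due to Vasin and Gasnikov [10], is of order $\kappa^{q_\delta}$, where

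$$q_\delta=\frac{\pi}{2(\pi-\arcsin\delta)}<1. \tag{2}$$

It leaves room for a better tuned momentum method to accelerate.

Time-varying tunings are a natural candidate, because without noise a schedule can replace memory. Chebyshev stepsizes alone achieve $\sqrt\kappa$ on quadratics [11], and they can be ordered to limit the growth of perturbations [12]. Silver stepsizes accelerate the GM on all smooth strongly convex functions [13]. The behavior of long-step and momentum schedules under (1) was explored numerically in [14].

In this work, we show that no schedule improves the exponent of $\kappa$ when the number of stored vectors is bounded. We also show that logarithmic memory does improve it on quadratics. This differs from the noise-free setting, where the synthesis study [15] found no benefit from extra memory.

Earlier limitations on memory concern other questions. The Faber–Manteuffel theorem [16] rules out exactly optimal short recurrences for general linear systems, but does not rule out fast ones. The bounds of [17] count bits and concern nonsmooth problems at accuracy inverse polynomial in the dimension.

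**Notation.** The set $\mathcal Q(m,L)$ consists of the quadratics, in any dimension, whose Hessian has spectrum in $[m,L]$. The minimizer is $x_\star$. A *run* of a method is a trajectory on some $f\in\mathcal Q(m,L)$ with noise satisfying (1). The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## 2 Main result

### 2.1 Methods with finitely many states

A *method with $d$ states* stores $\xi_k\in(\mathbb R^n)^d$. Starting from a point $y_0$ and from $\xi_0=0$, it iterates

$$\xi_{k+1}=A_k\xi_k+B_ku_k,\qquad y_k=y_0+C_k\xi_k. \tag{3}$$

Here $A_k\in\mathbb R^{d\times d}$, $B_k\in\mathbb R^{d\times1}$, and $C_k\in\mathbb R^{1\times d}$. The output after $N$ gradient measurements is $y_N$. The coefficients may depend arbitrarily on $k,N,m,L,\delta$, with no restriction on their signs or sizes.

**Theorem 1.** *Let $d\ge1$ and $\delta,q\in(0,1)$. There is a constant $c=c(d,\delta,q)$ such that, for all $0<m\le L$ and $N\ge1$, every method with $d$ states has a run in dimension $3N+1$ with $y_0\ne x_\star$ and*

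$$\|y_N-x_\star\|\ \ge\ e^{-cN/\kappa^q}\,\|y_0-x_\star\|. \tag{4}$$

Since $q$ can be arbitrarily close to one, the optimal exponent of $\kappa$ for bounded memory is exactly one. The theorem covers, for example:

- With $d=1$, the GM with any stepsize sequence, including Chebyshev and silver stepsizes in any order.
- With $d=2$, the three-parameter family containing the Heavy-ball, Fast Gradient, Triple Momentum, and Robust Momentum Methods, under any parameter schedule and any scheduled restarts.
- With larger fixed $d$, multistep methods, methods with several momentum terms, and nested schemes of fixed depth.

Section 3 shows that the bound on $d$ cannot be dropped. Section 4 extends the theorem to adaptive coefficients.

### 2.2 Lower bound proof

We first convert robustness into a resolvent bound for a triangular matrix. A sequence of accelerated methods then yields a limiting operator, and we show that no such operator exists. The first step is a lossless multiplier argument in the spirit of performance estimation [18]. We also use chains of projections and triangular factorization from [19], and the description of memory by ranks from [20].

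Normalize $L=1$, $m=1/\kappa$, and $x_\star=0$. Unrolling (3) gives

$$y_k=y_0-\sum_{j<k}H_{kj}u_j.$$

Let $H=(H_{kj})_{0\le k,j<N}$, which is strictly lower triangular, and let $b=(H_{Nj})_{0\le j<N}$. For each $i$, the submatrix with rows $k\ge i$ and columns $j<i$ factors through $\xi_i$, so its rank is at most $d$. Throughout, we write

$$R_\lambda=(I+\lambda H)^{-1},\qquad T_\lambda=I-R_\lambda=\lambda HR_\lambda .$$

**Lemma 2.** *Suppose every run with $y_0\neq0$ satisfies $\|y_N\|<\varepsilon\|y_0\|$. Set $M=1+1/\delta$. There are weights $D_k>0$ such that, in the operator norm induced by $\|v\|_D^2=\sum_kD_kv_k^2$,*

$$\|R_\lambda\|\le M\quad(m\le\lambda\le1),\qquad \varepsilon^{-1}\le1+\delta^{-1}\|R_m^{-1}\|. \tag{5}$$

*Proof.* Consider scalar trajectories on $f(y)=\lambda y^2/2$ with an unrestricted noise vector $r\in\mathbb R^N$. They satisfy

$$y=R_\lambda(y_0\mathbf 1-Hr),\qquad u=R_\lambda(\lambda y_0\mathbf 1+r),\qquad y_N=y_0-b^{\mathsf T}u .$$

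To each trajectory with $\lambda\in[m,1]$ and $y_0^2+\|r\|^2=1$, associate the vector

$$\bigl(y_N^2-\varepsilon^2y_0^2,\ (\delta^2\lambda^2y_k^2-r_k^2)_{0\le k<N}\bigr)\in\mathbb R^{N+1}.$$

The convex hull of these vectors is compact.

Suppose a convex combination with weights $t_i$ lies in the nonnegative orthant. Place $\sqrt{t_i}$ times the $i$th trajectory in the $i$th coordinate. The result is a run on a diagonal quadratic with $\|y_N\|\ge\varepsil\|y_0\|$, where $\varepsil=\varepsilon$. Its initial point is nonzero, since otherwise (1) would force all the noise to vanish as well. This contradicts the hypothesis.

The hull is therefore strictly separated from the orthant. By compactness, the separating functional can be chosen with strictly positive coefficients. Normalizing the first coefficient and using homogeneity, every scalar trajectory satisfies

$$y_N^2+\delta^2\|\lambda y\|_D^2\le\varepsilon^2y_0^2+\|r\|_D^2 .$$

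Taking $y_0=0$ gives $\|T_\lambda\|\le1/\delta$, which implies the first bound in (5). It also gives $|b^{\mathsf T}R_\lambda r|\le\|r\|_D$. Taking $r=0$, $y_0=1$, and $\lambda=m$ gives $|y_N|\le\varepsilon$ and $\|mR_m\mathbf 1\|_D\le\varepsilon/\delta$. For this last trajectory,

$$1-\varepsilon\le1-y_N=(b^{\mathsf T}R_m)\,R_m^{-1}\,(mR_m\mathbf 1)\le\|R_m^{-1}\|\,\varepsilon/\delta. \qquad\blacksquare$$

A diagonal similarity turns $\|\cdot\|_D$ into the Euclidean norm without changing triangularity or the ranks of submatrices. To take limits of such matrices, we need a version of triangularity that does not refer to a basis.

A *time axis* on a complex Hilbert space is a totally ordered family of orthogonal projections, called *cuts*, that contains $0$ and $I$. An *interval* is a difference $J=P'-P$ of cuts $P\le P'$. Its past is $J^-=P$ and its future is $J^+=I-P'$. A bounded operator $A$ is *causal* if $PA(I-P)=0$ for every cut $P$. For matrices, the cuts project onto initial coordinates, and causal means lower triangular.

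Write $A_J$ for $JAJ$ acting on the range of $J$. For causal operators, $(AA')_J=A_JA'_J$. The *mesh* of a partition into finitely many consecutive intervals $J_i$ is $\max_i\|H_{J_i}\|$.

**Lemma 3.** *Let $H$ be causal, and suppose $I+h^{-1}H$ has a causal inverse of norm at most $M$, where $M\ge1$. If adjacent intervals $J,J'$ satisfy $\|H_J\|,\|H_{J'}\|\le h$, then $\|H_{J+J'}\|\le5Mh$.*

*Proof.* Let $J$ precede $J'$ and put $\lambda=1/h$. Block triangular inversion gives

$$\lambda J'HJ=-(I+\lambda H_{J'})\,(J'R_\lambda J)\,(I+\lambda H_J).$$

So the off-diagonal block has norm at most $4Mh$. The diagonal part has norm at most $h$. $\blacksquare$

The next result is the core of the proof. Its three hypotheses express bounded memory, robustness, and acceleration, respectively.

**Proposition 4 (Rigidity).** *Let $H$ be a causal operator with the following properties, for some $d$, $M\ge1$, $c_0$, and $q\in(0,1)$.*

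*(a) For every cut $P$, the operator $(I-P)HP$ has rank at most $d$.*

*(b) For every $\lambda\ge0$, the operator $R_\lambda$ exists, is causal, and has norm at most $M$.*

*(c) For every $h\in(0,1]$, the axis has a partition of mesh at most $h$ into at most $c_0h^{-q}$ intervals.*

*Then $H=0$.*

*Proof.* Suppose $H\ne0$. The hypotheses pass to $H_S$ for every interval $S$.

**Preliminaries.** Call $J$ *active* if $H_J\ne0$. Letting $h\to0$ in Lemma 3 shows that the union of two adjacent inactive intervals is inactive.

Given an active $S$, restrict a partition from (c) to $S$ and attach each maximal string of inactive pieces to an active neighbor. The resulting mesh is at most $25M^2h$. Thus $S$ has *active partitions*, meaning partitions into active pieces, of arbitrarily small mesh. In particular, $S$ splits into two active intervals, and hence into any finite number of them.

Define

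$$\mathcal Z=\{A:\ J^+AJ^-=0\text{ for every active }J\}.$$

These are the operators that transmit nothing across an active interval. The set $\mathcal Z$ is a norm-closed algebra containing $I$. To check products, let the cut $P$ split $J$ into two active intervals. For $A,A'\in\mathcal Z$ we have $J^+AP=0$ and $(I-P)A'J^-=0$, so $J^+AA'J^-=0$. We use the same symbol for the corresponding algebra on a subinterval.

Let $A$ be either $H$ or $T_\lambda$ with $\lambda>0$. We claim that if $A-F\in\mathcal Z$ for some $F$ of finite rank, then for every active $S$,

$$A_S\text{ is compact and }\|A_S\|\le\|F_S\|_{\rm HS}. \tag{6}$$

Take an active partition of $S$ with mesh $h$. By Lemma 3 and the bound $\|(T_\lambda)_J\|\le\lambda M\|H_J\|$, the diagonal and first subdiagonal blocks of $A_S$ have norm $O(h)$. The blocks further below agree with those of $F$. Hence $A_S=\sum_{i\ge j+2}J_iFJ_j+O(h)$, and $h\to0$ proves (6).

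**Step 1: A single finite-rank operator describes all transmission.** By (a), we can choose an active $S$ that maximizes the rank of $\Gamma=S^+HS^-$. Using the pseudoinverse, put

$$F=(SHS^-)\,\Gamma^\dagger\,(S^+HS).$$

For an active $J\le S$, the operator $J^+HJ^-$ contains $\Gamma$ as a block and has no larger rank. Its Schur complement with respect to $\Gamma$ therefore vanishes, which says that $J^+(H_S-F)J^-=0$. So $H_S-F\in\mathcal Z$.

We have found a nonzero causal operator that satisfies (b) and (c) and differs from an element of its algebra $\mathcal Z$ by an operator of finite rank. Among all such operators, on any time axis and with any constants in (b) and (c), choose one for which this rank $p$ is smallest. Call it $H$ again, and write

$$H-UV^*\in\mathcal Z,$$

where $U$ and $V$ map $\mathbb C^p$ into the Hilbert space. By (6), $p\ge1$.

**Step 2: An input with zero output leaves little state.** We claim that whenever $Hu=0$ and $S$ is active,

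$$\|V^*S^-u\|\le16M\,\|SV\|\,\|u\|. \tag{7}$$

Suppose not. Put $\xi=V^*S^-u$, $v=SV\xi/\|\xi\|^2$, and $X=(Su)v^*$, so that $\|X\|_{\rm HS}<1/(16M)$. Causality and $Hu=0$ give

$$H_SSu=-SU\xi-e,\qquad e=S(H-UV^*)S^-u .$$

We have $J^+e=0$ for every active $J\le S$, so $ev^*\in\mathcal Z$. Working on $S$, it follows that

$$H_S(I+X)-F'\in\mathcal Z,\qquad F'=SU\Bigl(I-\frac{\xi\xi^*}{\|\xi\|^2}\Bigr)V^*S, \tag{8}$$

and $F'$ has rank less than $p$.

We now make the factor $I+X$ causal. Among the Hilbert–Schmidt operators on $S$, let $\mathcal N$ be the closed span of those of the form $PY(I-P)$ with $P$ a cut. Then $\mathcal N\subset\mathcal Z$, and $\mathcal N^\perp$ consists of causal operators. Let $\pi$ be the orthogonal projection onto $\mathcal N$.

The map $W\mapsto-\pi(X+XW)$ is a contraction on $\mathcal N$. Its fixed point satisfies $\|W\|_{\rm HS}\le2\|X\|_{\rm HS}$. For this $W$, the operator $E=(I+X)(I+W)-I$ has $\pi E=0$. So $E$ is causal, and $\|E\|\le1/(4M)$.

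Set $H'=H_S(I+E)$. Since $H'_J=H_J(I+E_J)$, this operator has the same active intervals as $H_S$ and satisfies (c). It satisfies (b) with constant $2M$, because $\|T_\lambda\|\le2M$ and

$$I+\lambda H'=(I+\lambda H_S)\bigl(I+(T_\lambda)_SE\bigr).$$

Multiplying (8) on the right by $I+W\in\mathcal Z$ gives $H'-F'(I+W)\in\mathcal Z$. This contradicts the minimality of $p$ and proves (7).

**Step 3: The operator $V$ does not concentrate at an instant.** We first recall the mean ergodic argument. As $\lambda\to\infty$, we have $R_\lambda H=T_\lambda/\lambda\to0$. Hence $R_\lambda$ tends strongly to zero on $\overline{\operatorname{ran}}\,H$, while it equals the identity on $\ker H$. These two subspaces therefore meet only in zero.

Taking orthogonal complements, $\ker H^*+\operatorname{ran}H^*$ is dense. The uniformly bounded family $R_\lambda^*$ converges on both summands, so it has a strong limit $\Pi^*$. This limit satisfies $\|\Pi\|\le M$ and $H\Pi=0$.

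The set $\{PV:P\text{ a cut}\}$ is totally bounded, because

$$\|PV-P'V\|_{\rm HS}^2=\bigl|\,\|PV\|_{\rm HS}^2-\|P'V\|_{\rm HS}^2\bigr| .$$

Given $\epsilon>0$, we may thus fix $\lambda$ with $\|V^*P(R_\lambda-\Pi)\|\le\epsilon$ for all cuts $P$.

Let $J$ be an interval followed immediately by an active interval $J'$. By splitting $J'$ into many active pieces, we find an active $S\le J'$ with $\|SV\|\le\epsilon$. With $P=S^-$,

$$V^*J=V^*P\,\Pi J+V^*P(R_\lambda-\Pi)J+V^*P\,T_\lambda J .$$

Apply (7) to the first term. In the last term, $PT_\lambda J$ is a block of $(T_\lambda)_{J+J'}$ by causality. Therefore

$$\|JV\|\le(16M^2+1)\epsilon+\lambda M\|V\|\,\|H_{J+J'}\| .$$

Now split the axis into two active intervals and partition each of them. Every piece of the first has an active successor, so the last bound and Lemma 3 apply to it. Restrict $H,U,V$ to that first interval. We still have $H\neq0$, properties (b) and (c), and $H-UV^*\in\mathcal Z$. In addition, for active partitions,

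$$\max_i\|J_iV\|\to0\quad\text{as the mesh tends to }0. \tag{9}$$

**Step 4: The closed loop preserves volume.** Put $Z=H-UV^*$, which is compact by (6). In an active partition, $J_iZJ_j=0$ for $i\ge j+2$. By (9) and Lemma 3, the blocks with $i\in\{j,j+1\}$ tend uniformly to zero with the mesh. Thus $Z$ is a norm limit of strictly block upper triangular operators, which are nilpotent.

A nonzero spectral value of a compact operator is isolated, so all nearby operators have spectrum near it. Hence the spectrum of $Z$ is $\{0\}$. For every complex $\lambda$, the Neumann series for $(I+\lambda Z)^{-1}$ converges, and its sum lies in $\mathcal Z$.

Next, for complex $\lambda$, apply (c) with $h=1/(2+2|\lambda|)$, and let $\ell$ be the number of pieces. The diagonal blocks of $I+\lambda H$ have inverses of norm at most $2$. Block triangular inversion shows that $R_\lambda$ exists and that

$$\|R_\lambda\|\le2\bigl(1+4|\lambda|\,\|H\|\bigr)^{\ell},\qquad \ell\le c_0(2+2|\lambda|)^q .$$

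Consequently, the $p\times p$ matrix

$$\Phi(\lambda)=I-\lambda V^*R_\lambda U$$

is an entire function of order at most $q<1$. It is invertible everywhere, because $I+\lambda Z=(I+\lambda H)(I-\lambda R_\lambda UV^*)$. By Hadamard's theorem, an entire function of order less than one with no zeros is constant. Hence

$$\det\Phi(\lambda)=1\quad\text{for all }\lambda .$$

For real $\lambda\ge2$, property (b) now gives $\|\Phi(\lambda)^{-1}\|\le\|\Phi(\lambda)\|^{p-1}\le\lambda^{O(1)}$. The matrix inversion lemma gives

$$(I+\lambda Z)^{-1}=R_\lambda+\tilde U\tilde V^*,\qquad \tilde U=\lambda R_\lambda U\,\Phi(\lambda)^{-1},\qquad \tilde V=R_\lambda^*V .$$

We conclude that

$$T_\lambda-\tilde U\tilde V^*\in\mathcal Z,\qquad \|\tilde U\|,\|\tilde V\|\le a,\quad\text{where }1\le a\le\lambda^{O(1)}. \tag{10}$$

**Step 5: Volume preservation contradicts robustness.** For each cut $P$, define the regularized Gramians

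$$X_P=\tilde U^*(I-P)\tilde U+a^{-2}I,\qquad Y_P=\tilde V^*P\tilde V+a^{-2}I .$$

The function $\psi(P)=\log\det Y_P-\log\det X_P$ is nondecreasing. Its total increase is at most $2p\log(1+a^4)=O(\log\lambda)$.

Choose $\eta\in(0,1)$ with $4\eta^2p(4M^2+3)\le1/4$. Suppose $\psi$ increases by at most $\eta$ over an active interval $J=P'-P$. Then

$$\tilde U^*J\tilde U\preceq2\eta X_{P'},\qquad \tilde V^*J\tilde V\preceq2\eta Y_P .$$

By (10), $J^+\tilde U\tilde V^*J^-=J^+T_\lambda J^-$, and this operator has rank at most $p$ and norm at most $2M$. Therefore

$$\|J\tilde U\tilde V^*J\|_{\rm HS}^2\le4\eta^2\operatorname{tr}(X_{P'}Y_P)\le4\eta^2\bigl(\|J^+T_\lambda J^-\|_{\rm HS}^2+3p\bigr)\le\tfrac14 .$$

By (6), $\|(T_\lambda)_J\|\le1/2$. Since $\lambda H_J=(T_\lambda)_J(I-(T_\lambda)_J)^{-1}$, we get $\|H_J\|\le1/\lambda$. The same bound holds trivially for inactive $J$.

Take any partition of mesh at most $1/\lambda$. Moving from left to right, merge consecutive pieces as long as the increase of $\psi$ over the group stays at most $\eta$. The mesh remains at most $1/\lambda$. Over any two consecutive groups, $\psi$ increases by more than $\eta$, so there are only $O(\log\lambda)$ groups. Merging these in pairs repeatedly and applying Lemma 3 gives

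$$\|H\|\le\frac{(\log\lambda)^{O(1)}}{\lambda}$$

for large $\lambda$. Letting $\lambda\to\infty$ contradicts $H\ne0$. $\blacksquare$

We now transfer Proposition 4 back to matrices.

**Lemma 5.** *For all $d$, $M\ge1$, and $q\in(0,1)$, there is a constant $c_1$ with the following property. If a strictly lower triangular $N\times N$ matrix $H$ satisfies (a), and $\|R_\lambda\|\le M$ for $0\le\lambda\le1$, then $\|H\|^q\le c_1N$.*

*Proof.* Otherwise there are such matrices $H^{(i)}$, of sizes $N_i$, with $\|H^{(i)}\|^q/N_i\to\infty$. Replace each by its compression to an interval that maximizes $\|H^{(i)}_J\|^q/|J|$, where $|J|$ is the number of indices in $J$. Then divide it by its norm.

The resulting matrices $\bar H^{(i)}$, whose sizes we again call $N_i$, have norm one and satisfy

$$\|\bar H^{(i)}_J\|^q\le|J|/N_i .$$

Their resolvent bound holds on intervals of $\lambda$ that exhaust $[0,\infty)$, because the norms we divided by tend to infinity.

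For $h\in(0,1]$, partition the indices into consecutive intervals of length $\max(1,\lfloor N_ih^q\rfloor)$, the last possibly shorter. There are at most $3h^{-q}$ intervals. The mesh is at most $h$, by the displayed bound and because the diagonal is zero.

Take the ultraproduct of the spaces $\mathbb C^{N_i}$ along a free ultrafilter [21]. This is a Hilbert space. Bounded sequences of matrices act on it, preserving algebraic relations, with norm equal to the limit of their norms along the ultrafilter. Sequences of cuts form a time axis, and uniform bounds on ranks and on numbers of intervals are preserved. So $(\bar H^{(i)})$ defines a causal operator of norm one satisfying (a), (b), and (c). This contradicts Proposition 4. $\blacksquare$

**Proof of Theorem 1.** Suppose every run with $y_0\ne0$ satisfies $\|y_N\|<\varepsilon\|y_0\|$. Apply Lemma 2 and absorb the weights by a diagonal similarity.

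Assume first that $\kappa\ge10M$, and put $h=\kappa/(10M)$. Partition the indices from left to right, ending each interval $J$ as soon as $\|H_J\|\ge h$. The last interval may be incomplete. Since $1/h\in[m,1]$, Lemma 3 gives $\|H_J\|\le5Mh=1/(2m)$ for every interval.

Hence $\|(I+\lambda H_J)^{-1}\|\le2\le M$ for $0\le\lambda\le m$, and (5) gives the same bound $M$ on $[m,1]$. By Lemma 5, each complete interval has length at least $h^q/c_1$. The number $\ell$ of intervals thus satisfies

$$\ell\le1+c_2N/\kappa^q$$

for some $c_2=c_2(d,\delta,q)$. If $\kappa<10M$, use single indices as intervals. The bounds on $\|H_J\|$ and $\ell$ then hold after increasing $c_2$.

The diagonal blocks of $R_m$ have inverses of norm at most $3/2$, and its off-diagonal part has norm at most $2M$. Block triangular inversion gives

$$\|R_m^{-1}\|\le\tfrac32\sum_{i<\ell}(3M)^i\le(3M)^\ell .$$

By (5),

$$\varepsilon^{-1}\le3M^2\,(3M)^{c_2N/\kappa^q}. \tag{11}$$

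To remove the prefactor, run the method $j$ times in succession, each time restarting from the previous output. This is a method with $d+1$ states, $jN$ measurements, and guarantee $\varepsilon^j$. Apply (11) to it, take $j$th roots, and let $j\to\infty$. We obtain $\varepsilon\ge e^{-c_3N/\kappa^q}$ for some $c_3=c_3(d,\delta,q)>0$. Our supposition therefore fails for $\varepsilon=e^{-2c_3N/\kappa^q}$, which gives a run satisfying (4).

Finally, restrict $f$ to the span of the $3N+1$ vectors

$$y_0,\dots,y_N,\qquad \nabla f(y_0),\dots,\nabla f(y_{N-1}),\qquad u_0,\dots,u_{N-1}. \tag{12}$$

This preserves the run and the bounds on the Hessian. Add unused coordinates if the span has smaller dimension. $\blacksquare$

## 3 Control design interpretations

The three hypotheses of Proposition 4 can be illustrated by integration operators on a finite time interval. A single integrator models the GM. It has finite memory and is robust, but satisfies (c) only with $q=1$. A double integrator models momentum. It has finite memory and $q=1/2$, but it has no phase margin and violates (b). An integrator of order strictly between one and two is both fast and robust, but has infinite memory.

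For time-invariant methods, this picture can be made quantitative. Say that a method *has rate* $\rho\in(0,1)$ if every run satisfies $\|y_k-x_\star\|=O(\rho^k)$.

**Theorem 6.** *Let $\delta\in(0,1)$ and $\kappa\ge2$.*

*(i) If a time-invariant method with $d$ states has rate $\rho$, then $1-\rho\le2e^{64d/\delta^2}/\kappa$.*

*(ii) For every $q\in(q_\delta,1)$, there is a time-invariant method with $O(\log\kappa)$ states for which every run satisfies*

$$\|y_k-x_\star\|\le O(\kappa^2)\,\rho^k\,\|y_0-x_\star\|,\qquad 1-\rho=\Omega(\kappa^{-q}).$$

*The implied constants depend only on $\delta$ and $q$.*

Thus $\Theta(\log\kappa)$ states are necessary and sufficient for a time-invariant method to achieve a polynomial speedup on quadratics. By [10], the threshold $q_\delta$ in (ii) cannot be lowered. The proof uses the gain-margin view of algorithm design [22], and we keep the normalization of Section 2.2.

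**Frequency-domain obstruction: proof of (i).** Let $G(z)=C(zI-A)^{-1}B$. On $\mathbb R^2\cong\mathbb C$, take $f(y)=\lambda|y|^2/2$. The measurement $u_k=wy_k$ satisfies (1) whenever

$$|w-\lambda|\le\delta\lambda,\qquad m\le\lambda\le1. \tag{13}$$

The $z$-transform of the resulting trajectory is $y_0z/[(z-1)(1-wG(z))]$. It has no poles in $|z|>\rho$. Hence $1/G$ vanishes at $z=1$ and omits the discs (13) on $|z|>\rho$.

Write $K(s)=1/G(z)$ with $s=(z-\rho)/(z+\rho)$. This real rational function has degree at most $d$ and omits (13) on $\operatorname{Re}s>0$. It has a zero at $s_0=(1-\rho)/(1+\rho)$ and a pole at $1$. So there is a segment $[s_1,s_2]\subset[s_0,1]$ along which $|K|$ stays in $[m,1]$ and passes from $m$ to $1$. On this segment $K$ is negative.

Fix $s$ in the segment, and put $\lambda=-K(s)$ and $\nu(s)=sK'(s)/K(s)$. The function $\delta\lambda/(K-\lambda)$ maps the right half-plane into the unit disc. The Schwarz–Pick lemma bounds its derivative at $s$ by $1/(2s)$, which gives $|\nu(s)|\le2/\delta$.

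Now let

$$e(s)=\sum_\zeta\min\bigl(s/|\zeta|,\ |\zeta|/s\bigr),$$

where $\zeta$ ranges over the finite nonzero zeros and poles of $K$, with multiplicity. Then $\int_0^\infty e(s)\,ds/s\le4d$.

Suppose $e(s)\le\delta/8$. The partial fraction expansion of $K'/K$ shows that $\nu$ stays within $2e(s)$ of an integer $j$ on the whole circle of radius $s$. If $j\ge2$, then for $0\le t<\pi/j$,

$$K(se^{it})=-\lambda\exp\bigl(ijt+E(t)\bigr),\qquad |E(t)|\le\pi e(s).$$

As $t$ approaches $\pi/j$, this value enters (13) while $se^{it}$ is still in the right half-plane, which is impossible. Hence $\nu(s)\le1+2e(s)$.

If instead $e(s)>\delta/8$, then $\nu(s)\le2/\delta\le16e(s)/\delta^2$. In both cases $\nu(s)\le1+16e(s)/\delta^2$, so

$$\log\kappa=\int_{s_1}^{s_2}\nu(s)\,\frac{ds}{s}\le\log\frac1{s_0}+\frac{64d}{\delta^2}. \qquad\blacksquare$$

**Loop shaping: proof of (ii).** Put $a=1/q-1\in(0,1)$. Since $q>q_\delta$, we can choose $\delta'\in(\delta,1)$ and $\epsilon>0$ with

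$$(1+a)\pi/2+\arcsin\delta'+2\epsilon<\pi .$$

For an integer $\ell\ge1$ chosen below, set $\beta=e^{-\epsilon}$, $\sigma=\beta^\ell$, and $\rho=1-\sigma$. We approximate $s^{1+a}$ using Oustaloup's filter [23]:

$$\phi(s)=s\prod_{j=1}^{\ell}\frac{s+\beta^j}{s+\beta^{j-a}} .$$

For nonzero $s$ in the closed first quadrant, the function $t\mapsto\arg(s+\beta^t)$ has derivative $\epsilon\beta^t\operatorname{Im}s/|s+\beta^t|^2$. This derivative is nonnegative and unimodal, is at most $\epsilon$, and has integral at most $\pi/2$. Its sum over any translate of $\mathbb Z$ is therefore at most $\pi/2+\epsilon$. Integrating over translates in $[0,a]$ and using symmetry gives

$$|\arg\phi(s)|\le(1+a)\pi/2+\epsilon\qquad(\operatorname{Re}s\ge0,\ s\ne0). \tag{14}$$

We also have $\phi(1)\ge1/2$ by telescoping, and

$$\phi(\sigma)\le\sigma^{1+a}\prod_{j=1}^\ell(1+\sigma\beta^{-j})\le e^{1/(1-\beta)}\sigma^{1+a}.$$

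Define

$$G(z)=\alpha\left(1-\frac{\phi(1)-\phi(\sigma)}{\phi(1-\rho/z)-\phi(\sigma)}\right).$$

This function is strictly proper, has a pole at $1$, and can be realized with $\ell+1$ states. The equation $wG(z)=1$ reads

$$\phi(1-\rho/z)=\phi(\sigma)-\bigl(\phi(1)-\phi(\sigma)\bigr)\frac{\alpha w}{1-\alpha w}. \tag{15}$$

Let $w$ satisfy (13) with $\delta'$ in place of $\delta$. Then $|\arg w|\le\arcsin\delta'$ and $(1-\delta')m\le|w|\le2$. Choose $\alpha>0$ small, and then choose the least $\ell$ with $\sigma^{1+a}\le c'm$ for a small $c'>0$. Both constants can be chosen independently of $\kappa$ so that the right side of (15) is nonzero and has argument within $\arcsin\delta'+\epsilon$ of $\pi$. By (14), equation (15) has no solution with $|z|\ge\rho$. Moreover, $\sigma=\Theta(\kappa^{-q})$ and $\ell=O(\log\kappa)$.

It follows that for every $\lambda\in[m,1]$, the function $T=\lambda G/(1-\lambda G)$ is analytic on $|z|\ge\rho$ and bounded there by $1/\delta'$. Along a Hessian eigenvector with eigenvalue $\lambda$, the gradient sequence $g$ satisfies

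$$\hat g=\lambda(1+T)\frac{z}{z-1}\,y_0+T\hat r .$$

The first term is analytic on $|z|\ge\rho$ because $T(1)=-1$, and it is $O(|y_0|/\sigma)$ on $|z|=\rho$.

Let $\|g\|_\rho^2=\sum_{k\le N}\rho^{-2k}\|g_k\|^2$. Causality and Parseval's identity, summed over eigenvectors and combined with (1), give

$$\|g\|_\rho\le O(1/\sigma)\,\|y_0\|+(\delta/\delta')\,\|g\|_\rho$$

for every $N$. Since $\delta<\delta'$ and $\|y_k\|\le\kappa\|g_k\|$, the claim follows. $\blacksquare$

## 4 Adaptive tuning under gradient noise

Many methods compute their coefficients from inner products or function values. We now show that continuous rules of this kind obey the same lower bound.

Let $\Gamma_k$ be the Gram matrix of the vectors $y_j-x_\star$, $\nabla f(y_j)$, and $u_j$ for $j\le k$. A *continuously adaptive method* is an iteration (3) in which $(A_k,B_k,C_{k+1})$ is a continuous function of $\Gamma_k$, defined on the cone of positive semidefinite matrices.

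Such a rule may use exact gradient norms, exact distances to the solution, and the exact optimality gaps $f(y_j)-f(x_\star)=\frac12\nabla f(y_j)^{\mathsf T}(y_j-x_\star)$. Once their denominators are regularized, the examples include Polyak and Barzilai–Borwein stepsizes, conjugate gradient momentum formulas, and limited-memory quasi-Newton updates.

**Corollary 7.** *Theorem 1 holds for continuously adaptive methods with $d$ states, with the same constant $c$.*

*Proof.* Normalize $x_\star=0$ and consider runs with $\|y_0\|=1$. By induction on $k$, the runs of the adaptive method are uniformly bounded up to time $N$. Their coefficient lists therefore lie in a compact cube $\Theta$.

For $\theta\in\Theta$, consider the nonadaptive method with coefficients $\theta$. Let $\mathcal B(\theta)$ be the set of Gram matrices of the vectors (12) over those of its runs that satisfy $\|y_0\|=1$ and (4).

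The set $\mathcal B(\theta)$ is nonempty by Theorem 1 and scaling. It is convex, because the direct sum of two such runs with weights $\sqrt t$ and $\sqrt{1-t}$ is another such run. Every element is realized in dimension $3N+1$, where the Hessian, initial point, and noise range over compact sets. Hence $\mathcal B$ has a closed graph, and all its values lie in one compact convex set of positive semidefinite matrices.

For $\Gamma$ in that set, let $\theta(\Gamma)$ be the coefficient list prescribed by the adaptive rule, clipped coordinatewise to $\Theta$. This map is continuous. Kakutani's fixed point theorem gives $\Gamma\in\mathcal B(\theta(\Gamma))$.

Take a run that realizes $\Gamma$. By induction on $k$, it is a run of the adaptive method and the clipping is never active. It satisfies (4) by the definition of $\mathcal B$. $\blacksquare$

**Scope of the bounds.** Lemma 5 is proved by compactness, so the constant in Theorem 1 is not explicit. For general schedules, we have shown that the memory needed for a polynomial speedup tends to infinity with $\kappa$, but we have determined its order only for time-invariant methods. We do not know whether (4) holds with $q=1$ for all schedules. The results do not cover discontinuous adaptive rules, or randomized methods facing noise that cannot anticipate their random choices.
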